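# Singular Values of Shuffled Data in One Pass and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of approximating all singular values $\sigma_1,\dots,\sigma_d$ of an arbitrary $n\times d$ matrix whose rows are seen once, in uniformly random order. For every fixed real $p\ge2$ and $\varepsilon>0$, we give an algorithm whose output satisfies $\sum_i|\hat\sigma_i^p-\sigma_i^p|\le\varepsilon\sum_i\sigma_i^p$. It stores $O(d\log d)$ numbers when $n$ and the scale of the matrix are polynomial in $d$. No assumption on sparsity, conditioning or row norms is needed, and the matrix may be square. In particular, every Schatten norm of fixed order $p\ge2$ can be approximated within a factor $1\pm\varepsilon$ in nearly linear memory. Earlier one-pass methods for general matrices need $d^{2-\Theta(1/p)}$ memory for even integers $p$, and essentially quadratic memory for other orders. Known lower bounds show that no smaller exponent of $d$ is possible for all $p$.

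## 1 Introduction

The spectrum of a data matrix is one of the most widely used summaries in machine learning. It determines the effective dimension of a regression problem and the speed of gradient methods, and it underlies the diversity scores used to evaluate generative models (Ospanov and Farnia, 2025). Computing it by accumulating the covariance matrix takes $d^2$ numbers. By comparison, an epoch of stochastic gradient descent reads the shuffled data once and keeps only $d$ numbers. This paper asks whether the spectrum can be obtained on a similar budget.

The memory needed for spectral quantities has been studied extensively for streams in worst-case order. Small sketches recover the singular values that carry a noticeable share of the total mass (Andoni and Nguyen, 2013; Liberty, 2013), but not the bulk. For even integers $p$, the Schatten norm $(\sum_i\sigma_i^p)^{1/p}$ has linear sketches of size $d^{2-\Theta(1/p)}$, and linear sketches cannot do better (Li et al., 2014; Li and Woodruff, 2016b). Less memory suffices with several passes or for sparse matrices (Braverman et al., 2018, 2020). The question for other orders goes back to Li et al. (2014) and Li and Woodruff (2016a). For these we know of no one-pass algorithm with memory $d^{2-c}$, where $c>0$ is independent of the accuracy, even for shuffled rows. Similarly, the standard methods for estimating the spectral density to accuracy $\varepsilon$ use about $1/\varepsilon$ successive matrix–vector products, each of which costs a pass (Braverman et al., 2022; Musco et al., 2026).

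Randomness in the data is known to help with related tasks. Kacham and Woodruff (2024) use random row order to approximate the top eigenvector. Kong and Valiant (2017) estimate a population spectrum from independent samples by summing over cycles of distinct samples. Such cycles do not determine the spectrum of a given matrix: if the rows are orthogonal, all of them vanish beyond length one. The missing terms come from walks that return to a row, which a streaming algorithm has by then forgotten.

We show that one shuffled pass and nearly linear memory suffice to recover the whole spectrum of any matrix, with small relative error in any fixed $\ell_p$ norm with $p\ge2$. For spectral density estimation, a simpler version of the method uses $d\cdot(1/\varepsilon)^{O(1/\varepsilon)}$ memory.

Our approach has two parts. The first is a one-pass estimator for closed walks with repeated rows. It passes vectors along a spanning tree of the walk, and replaces the other edges by random probes in the style of Hutchinson (1989). Sorting walks by their pattern of repetitions is also the basis of the estimator of Khetan and Oh (2019). Reweighting by the probability of a favorable arrival order is familiar from color coding and from graph streams (Alon et al., 1995; Peng and Sohler, 2018).

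The second part suppresses large singular values, which would otherwise swamp the moments. For this we apply products of contractions $I-aa^\top$ through rank-one updates. With independent rows, such products are unbiased estimators of polynomials in the covariance. This is the geometric resampling technique of Neu and Olkhovskaya (2020), used in a dimension-free form by Neu et al. (2024). Our rows are drawn without replacement, so unbiasedness fails. The main technical step is to represent this dependence exactly by random complex weights, and to prove that band-limited functions of the singular values are stable under the resulting non-Hermitian perturbation.

Section 2 sets up the model, and Section 3 gives the algorithm and its guarantees. Section 4 contains the analysis, and Section 5 discusses optimality and limitations.

**Notation.** The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros, and $N(M,y)$ is the number of them that exceed $y$. We write $\|M\|_q$ for the Schatten $q$-norm and $\|M\|$ for the operator norm. The transpose $M^\top$ involves no conjugation, and $\mathbf e_j$ is the $j$th basis vector. Unnumbered constants $C$ may change from line to line.

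## 2 Preliminaries

### 2.1 Random-order row streams

The interaction proceeds as follows.

1. An adversary fixes $A\in\mathbb R^{n\times d}$ with rows $a_1,\dots,a_n$.
2. The rows are permuted uniformly at random.
3. The learner sees each row once, in this order, and updates its memory.
4. The learner outputs estimates of $\sigma_i=\sigma_i(A)$ for $i\le d$.

We write $S=A^\top A$. Memory is the number of real numbers stored. We assume exact arithmetic and access to uniform and Gaussian random variables.

**Assumption 1.** The learner knows $n$, $d$ and a number $U\ge\max\{n,d,3\}$ such that $1/U\le\|A\|\le U$.

For a nonzero matrix with polynomially bounded integer entries, one can take $U=\mathrm{poly}(nd)$.

The learner generates the order statistics of $n$ uniform variables one at a time and attaches them to the arriving rows. The resulting *time stamps* of $a_1,\dots,a_n$ are independent and uniform on $[0,1]$. A *window* is a subinterval of $[0,1]$, which we identify with the set of rows stamped in it.

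We will use two standard facts (Bhatia, 1997):
$$N(M+M',y+y')\le N(M,y)+N(M',y'),\qquad \sum_i\|a_i\|^p\le\|A\|_p^p\quad(p\ge2).\tag{1}$$

### 2.2 Graph sums and patterns

Consider a multigraph, possibly with loops. Give each vertex $u$ a finite index set, and each edge $e=(u,v)$ a complex matrix $M_e$ of matching size. The associated *graph sum* is $\sum\prod_eM_e(i_u,i_v)$, where the sum runs over all choices of one index $i_u$ per vertex. We call the graph *Eulerian* if it is connected and all degrees are even.

**Lemma 1.** If the graph is Eulerian and the exponents $q_e\in[1,\infty]$ satisfy $\sum_e1/q_e=1$, then the graph sum has absolute value at most $\prod_e\|M_e\|_{q_e}$.

This is a Schatten-norm relative of the bounds of Mingo and Speicher (2012). The proof is in Appendix B.1.

A *pattern* $\chi$ of length $k$ is a partition of $\{1,\dots,k\}$. We number its blocks $1,\dots,r$ in increasing order of their largest elements. We write $\chi(e)$ for the block containing $e$, with $\chi(k+1)=\chi(1)$. There are at most $k^k$ patterns, and every square matrix $X$ satisfies
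$$\operatorname{tr}X^k=\sum_\chi\ \sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{e=1}^kX(i_{\chi(e+1)},i_{\chi(e)}).\tag{2}$$

A pattern defines an Eulerian graph on $\{1,\dots,r\}$, in which edge $e$ goes from $\chi(e)$ to $\chi(e+1)$. We call $e$ a *tree edge* if $e<k$ and $e$ is the largest element of its block. Exactly one tree edge leaves each vertex $u<r$, and it leads to a vertex with a larger number. The tree edges therefore form a spanning tree directed towards $r$.

## 3 Algorithm and main result

Our basic routine estimates one term of (2) for $X=AA^\top$. It gives each vertex its own window, which makes the rows distinct. A tree edge is represented by a vector that is written in one window and read in a later one. Every other edge is represented by a Gaussian vector $g$, using $\mathbb E\langle a,g\rangle\langle a',g\rangle=\langle a,a'\rangle$.

To handle large singular values, each edge also gets a short *damping window*, in which its vector is multiplied by the contractions $I-aa^\top$. In addition, every read and write applies a contraction with a small step size $\eta$. The damping windows will control the mean of the estimator, and the small steps will control its variance.

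> **Algorithm 1: WalkSketch**
>
> **Parameters:** a pattern $\chi$ of length $k$ with $r$ blocks, $\gamma\in[0,1)$, $\tau\in[0,\gamma/(2k)]$, $\eta\in[0,1]$.
>
> **Windows:** Each vertex $u$ has a window $\mathcal I_u$ of length $(1-\gamma)/r$, and each edge $e$ has a window $\mathcal J_e$ of length $2\tau$. Start with an idle interval of length $\gamma-2k\tau$, followed by the windows of the non-tree edges. Then place $\mathcal I_1,\dots,\mathcal I_r$, following each $\mathcal I_u$ with $u<r$ by the window of the tree edge leaving $u$.
>
> **Initialization:** Set $z=0$. For tree edges, set $\theta_e=0$. For the other edges, draw independent $g_e\sim\mathcal N(0,I_d)$ and set $\theta_e=\theta'_e=g_e$.
>
> **For a row $a$ in $\mathcal J_e$:** set $\theta_e\leftarrow\theta_e-\langle a,\theta_e\rangle a$.
>
> **For a row $a$ in $\mathcal I_u$:**
> 1. Compute $y=\prod_{e:\,\chi(e+1)=u}\langle a,\theta_e\rangle\cdot\prod_{\text{non-tree }e:\,\chi(e)=u}\langle a,\theta'_e\rangle$.
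> 2. For each vector $\theta$ read in step 1, set $\theta\leftarrow\theta-\eta\langle a,\theta\rangle a$.
> 3. If $u<r$, let $e$ be the tree edge leaving $u$ and set $\theta_e\leftarrow\theta_e+(y-\eta\langle a,\theta_e\rangle)a$. If $u=r$, set $z\leftarrow z+y$.
>
> **Return** $Z_\chi=r^rz$.

We run all patterns of length $k$ in parallel and set $Z_k=\sum_\chi Z_\chi$. This takes $O(k^{k+1}d)$ memory.

The full algorithm builds a histogram on a geometric grid, as is common for frequency moments and spectral sums (Indyk and Woodruff, 2005; Musco et al., 2018). For each grid point it rescales the rows and ignores those that are too long. It then counts the singular values above that point by a fixed linear combination of the $Z_k$. A separate routine handles the few largest singular values. Section 4.4 gives the details and proves our main result.

**Theorem 1.** Fix a real $p\ge2$ and $\varepsilon>0$. There are a constant $C=C(p,\varepsilon)$ and a one-pass algorithm with memory $C(d\log U+\log^CU)$ that has the following guarantee. For every $A$ satisfying Assumption 1, with probability at least $0.9$ over the row order and the algorithm's randomness,
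$$\sum_{i=1}^d|\hat\sigma_i^p-\sigma_i^p|\le\varepsilon\|A\|_p^p.$$

The case $p=2$ recovers the eigenvalues of $S$ with total error $\varepsilon\operatorname{tr}S$. In general we obtain $\|A\|_p$ within a factor $1\pm\varepsilon$. Taking $p=2\alpha$ also approximates the Vendi score $(\operatorname{tr}(S/\operatorname{tr}S)^\alpha)^{1/(1-\alpha)}$ of any fixed order $\alpha>1$.

When the error is measured against the operator norm, damping is unnecessary and the bound is explicit.

**Theorem 2.** Suppose that $\|A\|\le1$, that $n$ is known, and that $\varepsilon\in(0,1/2]$. There is a one-pass algorithm with memory $d\cdot(1/\varepsilon)^{O(1/\varepsilon)}$ whose output satisfies $\mathbb E\,\frac1d\sum_i|\hat\sigma_i^2-\sigma_i^2|\le\varepsilon$.

## 4 Analysis

We first bound the variance of $Z_k$. We then identify its mean, up to a bias that vanishes with $\eta$, with a moment of a complex random matrix. Finally, we show that these moments count singular values. Some technical proofs are deferred to Appendix B. Until Section 4.4, **all rows have norm at most one**.

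We begin by writing the updates in matrix form.

**Lemma 2.** Let $B$ consist of the rows in a window, in order of arrival. Let $L$ be the strictly lower triangular part of $BB^\top$. For $\eta\in[0,1]$, put $R=(I+\eta L)^{-1}$, $P=RB$ and $Q=R^\top B$.

(a) Under the updates of step 2, started at $\theta$, the inner products that are read form the vector $P\theta$. The updates of step 3, started at zero with a vector of labels $y$, end at $Q^\top y$.

(b) We have $\|I-R\|\le1$ and $\sigma_i(P),\sigma_i(Q)\le\min\{\eta^{-1/2},2\sigma_i\}$.

(c) For $p\ge2$, we have $\|I-R\|_p\le\sqrt{2\eta\log_2(2n)}\,\|A\|_p$.

(d) If row $j$ is deleted, the new matrices $P$ and $Q$, padded with a zero row in position $j$, are $P-R\mathbf e_j\mathbf e_j^\top P$ and $Q-R^\top\mathbf e_j\mathbf e_j^\top Q$.

Let $R_u,P_u,Q_u$ be these matrices for the window $\mathcal I_u$. Let $W_e$ be the product of $I-aa^\top$ over $\mathcal J_e$, with later rows on the left, so that $\|W_e\|\le1$. For an edge $e$, write $u=\chi(e)$ and $v=\chi(e+1)$. Applying Lemma 2(a) along the tree gives
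$$Z_\chi=r^r\sum_{i\in\mathcal I_1\times\dots\times\mathcal I_r}\ \prod_{\text{tree }e}(P_vW_eQ_u^\top)(i_v,i_u)\prod_{\text{non-tree }e}(P_vW_eg_e)(i_v)\,(P_ug_e)(i_u).\tag{3}$$
Let $\bar Z_\chi$ be the expectation of $Z_\chi$ given the time stamps. It is $r^r$ times the graph sum with matrices $P_vW_eQ_u^\top$ on tree edges and $P_vW_eP_u^\top$ on the other edges.

### 4.1 The variance of the estimator

Only one permutation is available, so repetition cannot remove the randomness that it causes. The next lemma shows that a single run concentrates.

**Lemma 3.** Let $V=\sum_i\min\{\eta^{-1/2},2\sigma_i\}^{4k}$. Then $\operatorname{Var}Z_k\le(32k^2)^{2k}V$.

*Proof.* Subdivide edges so that each matrix factor has its own edge. This adds only vertices of degree two. Each graph sum that we bound below has exactly $4k$ edges carrying some $P_u$ or $Q_u$. We apply Lemma 1 with exponent $4k$ on these edges and exponent $\infty$ on the rest. By Lemma 2(b), the former contribute a factor of at most $V$ in total.

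*The probes.* Square (3) and average over the $g_e$. Each $g_e$ appears four times, so Wick's formula gives at most $3^k$ graph sums on two copies of the vertex set. All degrees remain even. The term in which no pairing joins the two copies is $\bar Z_\chi^2$. Every other graph is connected, because the tree edges connect each copy. Hence $\mathbb E(Z_\chi-\bar Z_\chi)^2\le r^{2r}3^kV$.

*The order.* Let $\bar Z_\chi^{(j)}$ be the value of $\bar Z_\chi$ with row $j$ deleted. It does not depend on the stamp of that row, so the Efron–Stein inequality gives
$$\operatorname{Var}\bar Z_\chi\le\mathbb E\sum_j(\bar Z_\chi-\bar Z_\chi^{(j)})^2.$$
Idle rows contribute nothing to this sum.

Deleting $j\in\mathcal J_e$ adds $W_{>j}a_ja_j^\top W_{<j}$ to $W_e$, where $W_{<j}$ and $W_{>j}$ are the products over the earlier and later rows of the window. By Lemma 2(a), this equals $Q^\top\mathbf e_j\mathbf e_j^\top P$, where $P$ and $Q$ are formed from $\mathcal J_e$ with step size one. Both have norm at most one. The sum of squared changes over $j\in\mathcal J_e$ is thus $r^{2r}$ times a graph sum in which two copies of the graph share a new vertex, indexed by $j$, of degree four. This graph is Eulerian, so the sum is at most $r^{2r}V$.

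Deleting $j\in\mathcal I_u$ changes the at most $2k$ factors incident to $u$, as in Lemma 2(d). Expanding gives at most $2^{2k}$ terms for the change. In each term, a nonempty set of these edges is rerouted through a new vertex indexed by $j$, and each rerouted edge gains a factor $R_u$ or $R_u^\top$. Squaring and summing over $j\in\mathcal I_u$ gives at most $2^{4k}$ Eulerian graph sums. Each has at most $4k$ additional factors of norm at most two, so the total is at most $r^{2r}2^{8k}V$.

Summing over the windows yields
$$\operatorname{Var}Z_\chi\le k^{2k}(3^k+k+k2^{8k})V\le(32k)^{2k}V.$$
The claim follows by adding the standard deviations of at most $k^k$ patterns. ∎

### 4.2 The mean of the estimator

Suppose that $\gamma,\tau>0$. Let $\mathcal J$ be the set of rows outside the vertex windows. It contains each row independently with probability $\gamma$. The products $W_e$ are dependent because no row can appear in two of them. We express this constraint by random weights whose higher moments vanish. Complex noise is used in a similar way to cancel moments in measurement-error models (Novick and Stefanski, 2002).

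For the analysis only, draw independent angles $\phi_i$ with density proportional to $1+\cos\phi$, and define
$$w_i=\frac2\gamma e^{\mathrm i\phi_i}\,\mathbb 1\{i\in\mathcal J\},\qquad S_w=\sum_iw_ia_ia_i^\top.$$
Given $i\in\mathcal J$, we have $\mathbb Ew_i=1/\gamma$ and $\mathbb Ew_i^l=0$ for all $l\ge2$. Unconditionally, the weights are independent with mean one. The law of $(\mathcal J,w)$ does not depend on $k$ or $\chi$.

**Lemma 4.** Conditionally on $\mathcal J$ and on the stamps of the rows outside $\mathcal J$,
$$\mathbb E[W_1\otimes\dots\otimes W_k]=\mathbb E\big[(e^{-2\tau S_w})^{\otimes k}\big].$$

*Proof.* Expand both sides into tensor products of words in the matrices $-a_ia_i^\top$, $i\in\mathcal J$. Consider words of lengths $l_1,\dots,l_k$. If an index occurs twice among them, the coefficient is zero on both sides.

Otherwise, the coefficient on the left is the probability that the rows of each word land in the corresponding window in the prescribed order. This is $\prod_e(2\tau/\gamma)^{l_e}/l_e!$. The exponential series gives the same coefficient on the right. ∎

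For a set of rows $\mathcal K$, let $A_{\mathcal K}$ be $A$ with all other rows set to zero. Define
$$Y=A_{\mathcal J^c}e^{-\tau S_w},\qquad Y_0=A_{\mathcal J^c}e^{-\tau S},\qquad X=YY^\top,\qquad \Gamma_q=\sum_i\min\{1,\sqrt\tau\sigma_i\}^q.$$
Note that $\Gamma_q$ is nonincreasing in $q$. The singular values of $Ae^{-\tau S}$ are the numbers $\sigma_ie^{-\tau\sigma_i^2}$, so
$$\sigma_i(Y_0)\le\min\{\sigma_i,\tau^{-1/2}\},\qquad\|Y_0\|_q\le\tau^{-1/2}\Gamma_q^{1/q}.\tag{4}$$
The next lemma shows that the difference $Y-Y_0$ obeys a similar bound without the factor $\tau^{-1/2}$.

**Lemma 5.** There is an absolute constant $C_1\geq 1$ such that, whenever $q\ge2$ and $C_1\sqrt{q\tau}\le\gamma$,
$$\big(\mathbb E\|Y-Y_0\|_q^q\big)^{1/q}\le\frac{C_1\sqrt q}{\gamma}\,\Gamma_q^{1/q}\le\tau^{-1/2}\Gamma_q^{1/q}.$$

We can now relate the estimator to the moments of $X$.

**Lemma 6.** Let $2\le p\le2k$ and $C_1\sqrt{4k\tau}\le\gamma$. Then, for a constant $C$ depending only on $k$ and $\tau$,
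$$|\mathbb EZ_k-\mathbb E\operatorname{tr}X^k|\le C\sqrt{\eta\log(2n)}\,\|A\|_p^p.$$

*Proof.* The quantity $\bar Z_\chi$ is linear in $W_1\otimes\dots\otimes W_k$. By Lemma 4, $\mathbb EZ_\chi$ is therefore $r^r$ times the expected graph sum with edge matrices $R_vX_{vu}R_u$ or $R_vX_{vu}R_u^\top$. Here $X_{vu}$ is the $\mathcal I_v\times\mathcal I_u$ block of $X$.

Suppose first that all the factors $R$ are replaced by identities. Given $(\mathcal J,w)$, any $r$ distinct rows outside $\mathcal J$ land in $\mathcal I_1,\dots,\mathcal I_r$, respectively, with probability $r^{-r}$. By (2), the sum over patterns is then exactly $\mathbb E\operatorname{tr}X^k$.

To bound the effect of this replacement, change the $2k$ factors one at a time. Let $q=2kp/(p-1)$, which lies in $[p,4k]$. Apply Lemma 1 with exponent $p$ on the factor $R_u-I$, exponent $q/2$ on the blocks of $X$, and exponent $\infty$ elsewhere. Each step changes the graph sum by at most $4^k\|I-R_u\|_p\|Y\|_q^{2k}$. By (4) and Lemma 5,
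$$\mathbb E\|Y\|_q^{2k}\le(4/\tau)^k\,\Gamma_q^{1-1/p}\le(4/\tau)^k\|A\|_p^{p-1}.$$
The deterministic bound of Lemma 2(c) finishes the proof. ∎

### 4.3 From moments to counts

Let $\psi(y)=\int e^{\mathrm i\xi y}\mu(d\xi)$ be real and even with $\psi(0)=0$, where $\mu$ is a finite signed measure on $[-b,b]$ and $b\ge1$. For an even integer $m\ge4$, write
$$F(y)=\psi(y)^m=\sum_{j\ge m}f_jy^j,\qquad\omega(A)=\sum_i\min\{\sigma_i,\sigma_i^m\}.$$
The odd coefficients vanish, and $|f_j|\le\|\mu\|^m(mb)^j/j!$, where $\|\mu\|$ is the total variation. We measure errors by $\omega(A)$ because it will be summable over scales. A term-by-term comparison gives $\Gamma_m\le\sqrt\tau\,\omega(A)$.

The following lemma is the core of the argument. On the spectrum of $Y_0$, a Taylor polynomial of degree $O(\tau^{-1/2})$ approximates $F$. The damping windows needed for this degree have total length $O(\sqrt\tau)$, so they fit into the stream when $\tau$ is small.

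**Lemma 7.** Fix $\psi$, $m$ and $\gamma\in(0,1)$. There are constants $C,\tau_0>0$, depending only on these, such that for $0<\tau\le\tau_0$ and $k_0=\lceil6mb/\sqrt\tau\rceil$,
$$\bigg|\sum_{k=m/2}^{k_0}f_{2k}\,\mathbb E\operatorname{tr}X^k-\mathbb E\sum_iF(\sigma_i(Y_0))\bigg|\le C\tau^{1/(2m)}\omega(A).$$

*Proof.* Since $k_0\tau\to0$ as $\tau\to0$, we may choose $\tau_0$ so that $C_1\sqrt{2mk_0\tau}\le\gamma$. Then $2k_0\tau\le\gamma$, and Lemma 5 applies to all $q\in[2,2mk_0]$. Put
$$H=\begin{pmatrix}0&Y_0\\Y_0^\top&0\end{pmatrix},\qquad H+D=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
The matrix $H$ is real symmetric. We have $\operatorname{tr}(H+D)^{2k}=2\operatorname{tr}X^k$ and $\|D\|_q^q=2\|Y-Y_0\|_q^q$.

Write $[z^l]$ for the coefficient of $z^l$ in a power series. Let $c_l=[z^l]\operatorname{tr}F(H+zD)$, so that $c_0=2\sum_iF(\sigma_i(Y_0))$. Comparing coefficients gives
$$2\sum_{k=m/2}^{k_0}f_{2k}\operatorname{tr}X^k=c_0+\sum_{l=1}^{2k_0}c_l-\sum_{j>2k_0}f_j\sum_{l=0}^{2k_0}[z^l]\operatorname{tr}(H+zD)^j.\tag{5}$$

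We first bound the middle term. Let $\Psi_l=[z^l]\psi(H+zD)$. By Duhamel's expansion, $[z^l]e^{\mathrm i\xi(H+zD)}$ is an integral over a simplex of volume $1/l!$. Its integrand is a product of $l$ copies of $\mathrm i\xi D$ separated by unitary matrices. Hence $\|\Psi_l\|_m\le\|\mu\|b^l\|D\|_{ml}^l/l!$ for $l\ge1$. Lemma 5 now gives
$$\beta_1:=\sum_{l=1}^{2k_0}\big(\mathbb E\|\Psi_l\|_m^m\big)^{1/m}\le\|\mu\|(2\Gamma_m)^{1/m}\sum_{l\ge1}\frac1{l!}\Big(\frac{C_1b\sqrt{ml}}\gamma\Big)^l\le C\tau^{1/(2m)}\omega(A)^{1/m}.$$
Here it matters that the series converges and does not involve $\tau$.

Since $|\psi(y)|\le C\min\{1,|y|\}$, the bound (4) also gives $\beta_0:=(\mathbb E\|\Psi_0\|_m^m)^{1/m}\le C\omega(A)^{1/m}$. Now $c_l=\sum_{l_1+\dots+l_m=l}\operatorname{tr}(\Psi_{l_1}\cdots\Psi_{l_m})$. Hölder's inequality, for Schatten norms and for expectations, yields
$$\sum_{l=1}^{2k_0}\mathbb E|c_l|\le(\beta_0+\beta_1)^m-\beta_0^m\le C\tau^{1/(2m)}\omega(A).$$

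It remains to bound the last term of (5). For a given $j$, it involves at most $2^j$ words in $H$ and $D$, each with at most $2k_0$ letters $D$. In such a word, select $2k_0$ letters that include every $D$. Measure the selected letters in $\|\cdot\|_{2k_0}$ and the others in operator norm. By (4) and Lemma 5, the expected absolute trace of the word is at most $2\tau^{-j/2}\Gamma_m$. The expected absolute value of the last term is therefore at most
$$2\|\mu\|^m\,\Gamma_m\sum_{j>2k_0}\frac{(2mb/\sqrt\tau)^j}{j!}\le2\|\mu\|^m\sqrt\tau\,\omega(A),$$
because each summand is at most $2^{-j}$ by the choice of $k_0$. ∎

Choosing $F$ to be a smoothed step gives an estimator for the number of singular values above a threshold.

**Lemma 8.** Fix $p\ge2$, an even integer $m>p$, thresholds $0<x<x'\le1$, and $\alpha>0$. There are parameters $\gamma,\tau,k_0$, coefficients $f_{2k}$ and a constant $C$, depending only on these, with the following property. For every $A$ with rows of norm at most one, there is a number $\bar N$ with
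$$N(A,x')-\alpha\,\omega(A)\le\bar N\le N(A,x)+\alpha\,\omega(A)$$
such that, for every $\eta\in(0,1]$, the estimate $\widehat N=\sum_{k=m/2}^{k_0}f_{2k}Z_k$ satisfies
$$\mathbb E|\widehat N-\bar N|\le C\Big(\sqrt{\eta\log(2n)}\,\|A\|_p^p+\eta^{-k_0}\|A\|_p^{p/2}\Big).$$

*Proof.* Let $\varrho=(x'-x)/3$ and $c=x+\varrho/2$. Let $\varphi$ be the convolution of $\mathbb 1_{[-c,c]}$ with the Fejér density $K_b(y)=(1-\cos by)/(\pi by^2)$, and put $\psi=\varphi(0)-\varphi$. This function has the form required for Lemma 7, and $|\psi|\le1$.

We have $K_b(y)\le2/(\pi by^2)$ and $\varphi'(y)=K_b(y+c)-K_b(y-c)$. Thus, for any $\alpha'\in(0,1)$, a sufficiently large $b$ ensures
$$|\psi(y)|\le\alpha'|y|\ \text{ for }|y|\le x,\qquad\psi(y)\ge1-\alpha'\ \text{ for }|y|\ge x+\varrho.$$
Using (4) and $N(A,x)\le x^{-m}\omega(A)$, we obtain
$$N(Y_0,x+\varrho)-m\alpha'x^{-m}\omega(A)\le\sum_iF(\sigma_i(Y_0))\le N(A,x)+\alpha'\omega(A).\tag{6}$$

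Next we bound $N(Y_0,x+\varrho)$ from below. Take $\tau$ small enough that $x'e^{-\sqrt\tau}\ge x+2\varrho$. Then each $\sigma_i\in(x',\tau^{-1/4}]$ produces a singular value of $Ae^{-\tau S}$ above $x+2\varrho$. Since $Ae^{-\tau S}=Y_0+A_{\mathcal J}e^{-\tau S}$, the first inequality in (1) gives
$$N(Y_0,x+\varrho)\ge N(A,x')-\tau^{1/4}\omega(A)-N(A_{\mathcal J},\varrho).\tag{7}$$

To control the last term, let $\Pi$ project onto the right singular vectors of $A$ with $\sigma_i\le\gamma^{-1/m}$. Put $M_0=\Pi A_{\mathcal J}^\top A_{\mathcal J}\Pi$ and $M=\Pi S\Pi$. Then $0\preceq M_0\preceq M$ and $\mathbb EM_0=\gamma M$. Jensen's inequality in an eigenbasis of $M_0$ gives $\operatorname{tr}M_0^{m/2}\le\operatorname{tr}(M_0M^{m/2-1})$. Consequently,
$$\mathbb EN(A_{\mathcal J},\varrho)\le N(A,\gamma^{-1/m})+\gamma\varrho^{-m}\operatorname{tr}M^{m/2}\le\gamma^{1/m}(1+\varrho^{-m})\,\omega(A).\tag{8}$$

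Set $\bar N=\sum_kf_{2k}\mathbb E\operatorname{tr}X^k$, with $k_0$ as in Lemma 7. This number is real by Lemma 6 with $\eta=0$. Choose $\alpha'$ small, which fixes $\psi$. Then choose $\gamma$ small, and finally $\tau$ small. Lemma 7 and (6)–(8) give the bounds on $\bar N$.

The bound on $\mathbb E|\widehat N-\bar N|$ follows from Lemmas 3 and 6, because $V\le(4/\eta)^{2k}\|A\|_p^p$ for $k\ge m/2$. ∎

### 4.4 The proof of Theorem 1

The fluctuations in Lemma 8 are too large at scales close to $\|A\|_p$. There we use the following lemma. Its proof stores the heavy rows and runs a block power method on the others, as Kacham and Woodruff (2024) do for the top eigenvector.

**Lemma 9.** Under Assumption 1, let $p\ge2$ and $\kappa\in(0,1/2)$. There is a one-pass algorithm with memory $C(d+(\kappa^{-1}\log U)^C)$, where $C=C(p)$, whose output satisfies $\max_i|\tilde\sigma_i^2-\sigma_i^2|\le\kappa\|A\|_p^2$ with probability at least $0.95$.

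We now allow arbitrary row norms. Write $\Lambda=\|A\|_p^p$ and $N(y)=N(A,y)$, so that $\Lambda=\int_0^\infty N(y)\,d(y^p)$. We assume $\varepsilon\le1/72$ and prove the theorem with error $48\varepsilon\Lambda$, which suffices after rescaling $\varepsilon$. By enlarging $U$, we may assume that it exceeds any given constant depending on $p$ and $\varepsilon$.

**The pass.** Let $m$ be the smallest even integer above $p$. Take the parameters of Lemma 8 for $x=\varepsilon$, $x'=\varepsilon(1+\varepsilon)^{1/p}$, and a constant $\alpha=\alpha(p,\varepsilon)$ specified below. Set
$$\eta=\log^{-7}U,\qquad\delta=\eta^{2k_0+1},\qquad y_j=(1+\varepsilon)^{j/p}.$$
There are $O(\log U)$ cells $[y_j,y_{j+1})$ that meet $[U^{-2},U]$. For each of them, multiply the rows by $\varepsilon/y_j$ and replace those of norm greater than one by zero. Compute the estimate $\widehat N_j$ of Lemma 8 on this stream, and let $\bar N_j$ be the corresponding deterministic number.

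In parallel, run Lemma 9 with $\kappa$ a small constant multiple of $\delta^2$. By the mean value theorem, with probability at least $0.95$,
$$\max_i|\tilde\sigma_i^p-\sigma_i^p|\le\delta^2\Lambda.\tag{9}$$
The total memory is at most $C(d\log U+\log^CU)$.

**The error in each cell.** Let $h_j$ be the number of rows with $\|a_i\|>y_j/\varepsilon$. Zeroing them is a perturbation of rank at most $h_j$, and it does not increase any singular value. Hence, for $y\in[y_j,y_{j+1})$,
$$|\widehat N_j-N(y)|\le\big(N(y_j)-N(y_{j+1})\big)+h_j+\alpha\,\omega(A/y_j)+|\widehat N_j-\bar N_j|.$$
The cell has measure $\varepsilon y_j^p$ under $d(y^p)$. Summing the first three terms over the cells gives
$$\sum_j\varepsilon y_j^p\big(N(y_j)-N(y_{j+1})\big)\le\varepsilon\Lambda,$$
$$\sum_j\varepsilon y_j^ph_j\le(1+\varepsilon)\varepsilon^p\sum_i\|a_i\|^p\le\varepsilon\Lambda,$$
$$\sum_j\varepsilon y_j^p\,\alpha\,\omega(A/y_j)\le\alpha C_2\Lambda.$$
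The second line uses (1). In the third, each singular value contributes two geometric series, which converge because $1<p<m$. The constant $C_2$ depends only on $p$ and $\varepsilon$, and we set $\alpha=\varepsilon/C_2$.

**Combining the estimates.** Since $\Lambda$ is unknown, we try each power of two $\nu\in[U^{-p},2U^{p+1}]$ as a guess. If $y^p>\delta\nu$, let $\widehat N^\nu(y)$ be the number of $\tilde\sigma_i$ above $y$. Otherwise, let it be $\widehat N_j$ if $y$ lies in the $j$th cell, and zero if $y$ lies in none of the cells used. The part outside the cells contributes an integrated error of at most $dU^{-2p}\le\Lambda/U\le\varepsilon\Lambda$.

Fix a guess $\nu\ge\Lambda$. The $j$th rescaled matrix has Schatten $p$-norm at most $\Lambda^{1/p}/y_j$, so Lemma 8 gives
$$\mathbb E\sum_{j:\,y_j^p\le\delta\nu}\varepsilon y_j^p|\widehat N_j-\bar N_j|\le C\Big(\sqrt{\eta\log^3U}+\eta^{-k_0}\sqrt\delta\Big)\nu\le\frac{C\nu}{\log^2U}.$$
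Apply Markov's inequality and a union bound over the $O(\log U)$ guesses. With probability at least $0.95$, this sum is at most $\varepsilon\nu$ for all guesses $\nu\ge\Lambda$.

Under (9), an index with $\max\{\sigma_i,\tilde\sigma_i\}^p>\delta\nu$ has $\sigma_i^p\ge\delta\nu/2$. There are at most $2/\delta$ such indices. The range $y^p>\delta\nu$ therefore contributes at most $2\delta\nu\le\varepsilon\nu$. Altogether, with probability at least $0.9$,
$$\int_0^\infty|\widehat N^\nu-N|\,d(y^p)\le6\varepsilon\nu\le\nu/12\qquad\text{for all guesses }\nu\ge\Lambda.\tag{10}$$

Select the largest guess with $\int\widehat N^\nu\,d(y^p)\ge\nu/3$. By (10), the guess in $[\Lambda,2\Lambda)$ passes this test, and no guess above $4\Lambda$ does. The selected guess thus lies in $[\Lambda,4\Lambda]$. Finally, output
$$\hat\sigma_i^p=\int_0^\infty\mathbb 1\{\widehat N^\nu(y)\ge i-\tfrac12\}\,d(y^p),\qquad i=1,\dots,d.$$
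The same formula with $N$ in place of $\widehat N^\nu$ gives $\sigma_i^p$. Rounding a number to the nearest integer at most doubles its distance from any integer. Hence
$$\sum_i|\hat\sigma_i^p-\sigma_i^p|\le2\int_0^\infty|\widehat N^\nu-N|\,d(y^p)\le48\varepsilon\Lambda.\qquad∎$$

### 4.5 The proof of Theorem 2

Run Algorithm 1 with $\gamma=\tau=\eta=0$ for all $k\le k_0=\lceil C/\varepsilon\rceil$. Equations (2) and (3) give $\mathbb EZ_k=\operatorname{tr}S^k$. By Lemma 3, $Z_k/d$ estimates the $k$th moment of the eigenvalue distribution of $S$ with standard deviation at most $(128k^2)^k/\sqrt d$.

Among the distributions on $\{0,1/d,\dots,1\}$, find one whose first $k_0$ moments are closest in $\ell_1$ to these estimates. Output its $d$ equally spaced quantiles, in decreasing order, as the $\hat\sigma_i^2$.

We use Proposition 1 of Kong and Valiant (2017). It states that two distributions on $[-1,1]$ whose first $k_0$ moments differ by $\Delta$ in $\ell_2$ are at 1-Wasserstein distance $O(1/k_0+3^{k_0}\Delta)$. Rounding the true eigenvalues to the grid changes their $k$th moment by at most $k/d$, and passing to quantiles costs at most $1/d$. The expected error is therefore $O(1/k_0)+k_0^{O(k_0)}/\sqrt d$.

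This is at most $\varepsilon$ unless $d\le(1/\varepsilon)^{O(1/\varepsilon)}$. In that case $S$ itself fits in the stated memory. ∎

## 5 Discussion

We first consider optimality. When all rows are standard basis vectors, $\|A\|_p^p$ is the frequency moment of order $p/2$ of the stream. Approximating it requires $d^{1-O(1/p)}$ bits even in random order (Chakrabarti et al., 2008; Andoni et al., 2008). No exponent of $d$ below one can therefore hold for all $p$. We do not determine the best exponent for an individual pair $(p,\varepsilon)$.

The main weakness of our bounds is their dependence on the accuracy. In Theorem 2 it is exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$. In Theorem 1, the series in Lemma 7 makes our choice of $k_0$ exponential in a power of $1/\varepsilon$, so the number of patterns is doubly exponential. That theorem establishes how memory scales with the dimension, but it is not a practical method.

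Finally, our results do not cover adversarial row order or the range $p<2$, which includes the nuclear norm. For $p<2$ the second inequality in (1) is reversed. A scale of singular values can then matter even though every row is much longer than that scale, and our algorithm would discard all of these rows. We leave both questions open.

## References

- N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 2009.
- N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 1995.
- A. Andoni, A. McGregor, K. Onak, and R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222, 2008.
- A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff, and L. Yang. Matrix norms in data streams: Faster, multi-pass and row-order. *ICML*, 2018.
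- V. Braverman, R. Krauthgamer, A. Krishnan, and R. Sinoff. Schatten norms in matrix streams: Hello sparsity, goodbye dimension. *ICML*, 2020.
- V. Braverman, A. Krishnan, and C. Musco. Sublinear time spectral density estimation. *STOC*, 2022.
- A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.
- B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics*, 1989.
- P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- P. Kacham and D. Woodruff. Approximating the top eigenvector in random order streams. *NeurIPS*, 2024.
- A. Khetan and S. Oh. Spectrum estimation from a few entries. *JMLR*, 2019.
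- W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.
- Y. Li, H. L. Nguyen, and D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.
- Y. Li and D. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016a.
- Y. Li and D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *RANDOM*, 2016b.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 1991.
- J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 2012.
- C. Musco, C. Musco, R. Shah, J. Urschel, and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.
- C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. *ITCS*, 2018.
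- G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.
- G. Neu, J. Olkhovskaya, and S. Vakili. Adversarial contextual bandits go kernelized. *ALT*, 2024.
- S. Novick and L. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *JASA*, 2002.
- A. Ospanov and F. Farnia. Do Vendi scores converge with finite samples? Truncated Vendi score for finite-sample convergence guarantees. *UAI*, 2025.
- P. Peng and C. Sohler. Estimating graph parameters from random order streams. *SODA*, 2018.
- G. Pisier. Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps. *Astérisque*, 1998.

## Appendix A. The noncommutative Khintchine inequality

Let $M_i$ be Hermitian matrices, let $\epsilon_i$ be independent uniform signs, and let $q\ge2$. The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991; Pisier, 1998) states that, for an absolute constant $C$,
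$$\Big(\mathbb E\Big\|\sum_i\epsilon_iM_i\Big\|_q^q\Big)^{1/q}\le C\sqrt q\,\Big\|\Big(\sum_iM_i^2\Big)^{1/2}\Big\|_q.$$

We use the following consequence. Let $B$ be a real matrix whose rows $b_i$ have norm at most $\ell$. Let $\xi_i$ be independent centered complex variables with $|\xi_i|\le\xi_{\max}$. Then, for an absolute constant $C_0\ge1$,
$$\Big(\mathbb E\Big\|\sum_i\xi_ib_ib_i^\top\Big\|_q^q\Big)^{1/q}\le C_0\sqrt q\,\xi_{\max}\,\ell\,\|B\|_q.\tag{11}$$
To derive it, treat real and imaginary parts separately, symmetrize, and condition on the $\xi_i$. Then use $\sum_i\xi_i^2(b_ib_i^\top)^2\preceq\xi_{\max}^2\ell^2B^\top B$, which holds for real $\xi_i$.

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 1

Follow an Euler tour and multiply the edge matrices along it, transposing them where necessary. The trace of this product is like the graph sum, except that different visits to a vertex have separate indices.

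For a vertex visited $c$ times, draw diagonal matrices $\Xi_1,\dots,\Xi_{c-1}$ of independent uniform signs, and put $\Xi_0=\Xi_c=I$. Insert $\Xi_{l-1}\Xi_l$ at the $l$th visit, and do this independently for each vertex. Averaging over $\Xi_l$ forces the indices at visits $l$ and $l+1$ to agree. The expected trace is therefore the graph sum.

Sign changes and transposition preserve Schatten norms, so Hölder's inequality gives the bound. ∎

### B.2 Proof of Lemma 2

(a) The vector $o$ of inner products read satisfies $o=B\theta-\eta Lo$, so $o=P\theta$. In step 3, the coefficients $c$ with which the rows are added satisfy $c=y-\eta Lc$. The final vector is $B^\top c=Q^\top y$.

(b) This is the energy inequality for least-mean-squares updates (see Hassibi et al., 1996). The diagonal entries of $\eta BB^\top$ are at most one, so $\eta BB^\top\preceq R^{-1}+R^{-\top}-I$. Multiplying on both sides gives
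$$\eta PP^\top\preceq I-(I-R)(I-R)^\top,\qquad\eta QQ^\top\preceq I-(I-R)^\top(I-R).$$
Hence $\|I-R\|\le1$ and $\|P\|,\|Q\|\le\eta^{-1/2}$. The remaining bounds follow from $\|R\|\le2$ and $\sigma_i(B)\le\sigma_i$.

(c) Recursive halving of the index set writes $L$ as a sum of at most $\log_2(2n)$ matrices. Each is obtained from $BB^\top$ by keeping diagonal blocks and then zeroing some rows and columns. Neither operation increases a Schatten norm, so $\|L\|_{p/2}\le\log_2(2n)\|A\|_p^2$. Since $I-R=\eta LR$,
$$\|I-R\|_p^2\le\|I-R\|\,\|I-R\|_{p/2}\le2\eta\log_2(2n)\|A\|_p^2.$$

(d) Deleting row $j$ of $B$ deletes row and column $j$ of $I+\eta L$. By the Schur complement formula and $R_{jj}=1$, the new inverse, padded with zeros, is $R-R\mathbf e_j\mathbf e_j^\top R$. Multiplying this matrix and its transpose by $B$ gives the claim. ∎

### B.3 Proof of Lemma 5

Put $T=\tau S$ and $\Delta=\tau(S_w-S)$. The function $t\mapsto e^{-T-t\Delta}$ is entire. Writing $\Phi_l$ for its Taylor coefficients at zero, we have $Y-Y_0=\sum_{l\ge1}A_{\mathcal J^c}\Phi_l$.

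Cauchy's formula and the Neumann expansion of the resolvent give
$$\Phi_l=\frac{(-1)^l}{2\pi\mathrm i}\int e^z(z+T)^{-1}\big(\Delta(z+T)^{-1}\big)^l\,dz,$$
where the contour surrounds $(-\infty,0]$. For the $l$th coefficient, take the contour formed by the two rays $z=l+s(-1\pm\mathrm i)$, $s\ge0$. On it, $\int|e^z||dz|=2\sqrt2e^l$, and $|z+\lambda|\ge(l+\lambda)/\sqrt2$ for all $\lambda\ge0$.

Let $G=(l+T)^{-1/2}$. We can then write $(z+T)^{-1}=GM_zG$ with $\|M_z\|\le\sqrt2$. Since $\|AG\|\le\tau^{-1/2}$ and $\|G\|\le1$, Hölder's inequality yields
$$\|A_{\mathcal J^c}\Phi_l\|_q\le\tau^{-1/2}\,4^l\,\|G\Delta G\|_{ql}^l.$$

Now $G\Delta G=\sum_i(w_i-1)b_ib_i^\top$, where the vectors $b_i=\sqrt\tau Ga_i$ are deterministic and have norm at most $\sqrt{\tau/l}$. The matrix with these rows has singular values at most $\min\{1,\sqrt\tau\sigma_i\}$. The coefficients $w_i-1$ are independent, centered and bounded by $3/\gamma$.

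Apply (11) with exponent $ql$. Its factor $\sqrt l$ cancels against the bound on $\|b_i\|$. Using $\Gamma_{ql}\le\Gamma_q$, we obtain
$$\big(\mathbb E\|A_{\mathcal J^c}\Phi_l\|_q^q\big)^{1/q}\le\tau^{-1/2}\Big(\frac{12C_0\sqrt{q\tau}}\gamma\Big)^l\,\Gamma_q^{1/q}.$$
With $C_1=24C_0$, the ratio of this geometric sequence is at most $1/2$. Summing over $l\ge1$ proves the lemma. ∎

### B.4 Proof of Lemma 9

Constants in this proof depend only on $p$.

*Step 1: a version with more memory.* Suppose that $\|A\|_p\le\beta$ for some unknown $\beta\in[1/U,U]$. We first achieve error $\kappa\beta^2$, with probability $0.99$, in memory $Cd(\kappa^{-1}\log U)^C$.

Let $h=\lceil p\rceil$, let $\zeta\in(0,1)$ be chosen below, and put $s=\lceil\zeta^{-2}\rceil$. Cut $[0,1]$ into $h$ equal windows. For each power of two $\ell\in[\zeta/(2U),U]$, do the following in parallel.

- Store the rows of norm greater than $\ell$. Abandon this threshold if there are more than $(2/\zeta)^p$ of them.
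- Let $S_j$ be $h$ times the sum of $aa^\top$ over the remaining rows in window $j$, and put $M=S_h\cdots S_1$. Compute $MG$ for a standard Gaussian $G\in\mathbb R^{d\times s}$, using two $d\times s$ arrays.

At the end, use the smallest surviving threshold. It depends only on $A$. By (1), the threshold in $(\zeta\beta/2,\zeta\beta]$ survives, so the selected one is at most $\zeta\beta$.

Normalize $\beta=1$ for the analysis. Let $S_{\rm h}$ be the sum of $aa^\top$ over the stored rows, and let $S_{\rm l}=S-S_{\rm h}$. Inequality (11) gives $\mathbb E\|S_j-S_{\rm l}\|\le C\zeta$. Since $\|S_j\|\le h$, telescoping gives $\mathbb E\|MM^\top-S_{\rm l}^{2h}\|\le C\zeta$.

Also, $\|M\|_2\le\prod_j\|S_j\|_{2h}\le h^h$. The matrix $\Theta=MGG^\top M^\top/s$ therefore satisfies $\mathbb E\|\Theta-MM^\top\|_2^2\le3h^{4h}/s$. By Markov's inequality, $\|\Theta-S_{\rm l}^{2h}\|\le C\zeta$ with probability at least $0.99$.

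For positive semidefinite $M_1,M_2$ and $t\in(0,1]$, we have $\|M_1^t-M_2^t\|\le\|M_1-M_2\|^t$ (Bhatia, 1997, Theorem X.1.1). Taking $\zeta=\kappa^{2h}/C$ gives
$$\|\Theta^{1/(2h)}+S_{\rm h}-S\|\le\kappa.$$
By Weyl's inequality, the eigenvalues of $\Theta^{1/(2h)}+S_{\rm h}$ are the required estimates. They can be computed in the span of the stored vectors.

*Step 2: reducing the dimension.* If $d\le(C\kappa^{-1}\log U)^C$, store $S$ exactly. Otherwise, we use the randomized Hadamard transform (Ailon and Chazelle, 2009). Normalize $\|A\|_p=1$ for the analysis, and pad $d$ to a power of two. Multiply $A$ on the right by a diagonal matrix of random signs and by the orthogonal Hadamard matrix. This is done row by row in $O(d)$ memory.

The resulting columns $c_l$ satisfy $\sum_lc_lc_l^\top=AA^\top$. Each is a randomly signed sum of vectors whose squared norms add up to $\|A\|_2^2/d\le d^{-2/p}$. Khintchine's inequality for vectors gives $\mathbb E\|c_l\|^{2p}\le Cd^{-2}$, and hence $\mathbb E\max_l\|c_l\|\le Cd^{-1/(2p)}$.

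Keep each column independently with probability $\rho=d^{-1/(4p)}$, multiply it by $\rho^{-1/2}$, and call the result $A'$. By (11),
$$\mathbb E\|A'A'^\top-AA^\top\|_p\le Cd^{-1/(4p)}.$$
With probability at least $0.98$, this norm is at most $\kappa$ and $A'$ has at most $100\rho d$ columns. We abort if it has more columns. On this event, $\|A'\|_{2p}^2\le2$.

The rows of $A'$ arrive in uniformly random order. Apply Step 1 to them with exponent $2p$, with $\beta=\sqrt2\|A\|_p$, and with $U^3$ in place of $U$. The total error is at most $3\kappa\|A\|_p^2$. The memory is $O(d)+C\rho d(\kappa^{-1}\log U)^C$, which is $O(d)$ by the lower bound on $d$. Replacing $\kappa$ by $\kappa/3$ completes the proof. ∎
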